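\documentclass{article}

\usepackage{amssymb,amsthm,amsmath}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\MMD}{MMD}
\DeclareMathOperator{\Reg}{Reg}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Rh}{\hat{R}}

\begin{document}

\title{What can be learned by approving retrained models\\ in non-stationary settings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A policy for approving updates to a machine learning algorithm can only deploy what the developer submits.
When updates come from retraining on monitoring data, the best model in the developer's class may never be submitted.
We ask how close an approval policy can come to that model.
We work in the framework of Feng (2020), with $T$ time points, $n$ observations per time point, and adaptive distributional shifts bounded by $V$ over windows of up to $W$ time points.
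For classifiers of Littlestone dimension $d$, retrained on windows of at least polylogarithmically many observations, we show that the minimax average regret is
\[
\frac1T+\frac{1}{\sqrt{nT}}+\min\left\{V+\Big(\frac{V}{nW}\Big)^{1/3},\ \Big(\frac{V^2+1/n}{T}\Big)^{1/(d+2)}\right\}
\]
up to factors polylogarithmic in $T$, uniformly in $n$, $V$, and $W$.
Blind approval attains the first term of the minimum, and an optimistic MarkovHedge attains the second.
The lower bound holds however the training windows are chosen, however ties are broken, and however the submitted models' predictions are combined.
Learning through retraining and approval thus moves the dimension of the class from the constant of the usual $\sqrt{d/T}$ rate into its exponent.
\end{abstract}

\section{Introduction}

Clinical prediction models lose accuracy as patient populations change, and a common remedy is to refit them on new data.
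In a regulated product, this work is divided between two parties.
A developer produces modifications, and a protocol agreed with the regulator decides which of them reach patients.
\citet{Feng2020} formalized this division for non-stationary data and called the performance-based part of the protocol a pACP.
That work introduced a family of approval strategies, together with a procedure that searches over the family while keeping the average risk near the cost of abstaining.

The theory in \citet{Feng2020} allows an arbitrary developer, so it cannot promise that any submitted model is good.
The same is true of the methods for growing sets of experts on which it builds \citep{Herbster1998,Shalizi2011,Mourtada2017}, whose benchmarks are sequences of submitted models.
The developers in Feng's experiments are far from arbitrary, however.
Each refits a fixed model class on all past data or on a recent window.
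For such a developer there is a more demanding benchmark, namely the best model in the whole class.
It is not clear that this benchmark can be approached, because each submission is tailored to data that have already passed.

Previous work gives answers in neighboring settings.
A learner that knows the class and may predict as it likes has average regret of order $\sqrt{d/T}$, where $d$ is the Littlestone dimension \citep{Littlestone1988,BenDavid2009,Alon2021}.
Refitting on a sliding window tracks a drifting distribution, but the guarantee does not vanish as $T$ grows \citep{Barve1997,Mohri2012}.
\citet{Hazan2016} aggregate past empirical risk minimizers and bound the regret by the number of distinct minimizers, which here can be $T$.
The closest results concern learners that query an empirical risk minimization (ERM) oracle \citep{Assos2023,Kozachinskiy2024,Attias2025}.
When some model in the class makes no errors, \citet{Assos2023} obtain vanishing regret by reweighting a growing pool of consistent models.
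With label noise, their algorithms query the oracle on many artificial datasets, with a count that has a dimension of the class in its exponent.
\citet{Attias2026} obtain average regret $\tilde O(T^{-c/2})$ from $O(T^{1+cv})$ queries to a weaker oracle, where $v$ is the VC dimension and $0<c<1$.
A pACP has no such access.
It receives one model per time point, fitted to the data that actually occurred.

In this paper, we determine the minimax regret of approving retrained classifiers, up to logarithmic factors, as a function of the horizon, the batch size, both drift parameters, and the dimension.
The upper bound rests on a fact about retraining itself: on any data, about $K$ well-timed approvals come within roughly $K^{-1/d}$ of the best model in the class.
One of Feng's strategies can compete with these approvals online.
For the lower bound, we construct shifts under which the best model is never submitted, because on every training window some inferior model beats it by chance.

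Section~\ref{sec:setup} describes the approval process.
Section~\ref{sec:main} presents two approval strategies and a lower bound that matches the better of the two.
All proofs are in the Supplement.

\section{Approval process with a retraining developer}
\label{sec:setup}

We specialize the framework of \citet{Feng2020} to binary classifiers.
At each time $t=1,\dots,T$, the developer submits a model, the pACP deploys a predictor, and a batch of monitoring data arrives.
We assume $T\ge3$ and write $\lambda=\ln T$.
The symbols $c$ and $C$ denote positive universal constants that may change between occurrences.

\paragraph{Patient population}
The distribution of $(X,Y)\in\mathcal X\times\{0,1\}$ at time $t$ is $P_t$.
It may depend on all data, submissions, and approvals before time $t$.
The initial distribution is $P_0$, and $P_{s:t}$ is the uniform mixture of $P_s,\dots,P_t$.
Batch $t$ consists of $n$ independent draws from $P_t$ and has empirical distribution $P_{t,n}$.
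We use the loss $|z-y|$ for predictions $z\in[0,1]$, which is a rescaled hinge loss.
The risk and empirical risk of a predictor $g$ are
\[
R_t(g)=\E_{P_t}|g(X)-Y|,\qquad \Rh_t(g)=\E_{P_{t,n}}|g(X)-Y|.
\]

\paragraph{Model class}
The developer works with a class $\G$ of functions $\mathcal X\to\{0,1\}$, taken to be countable to avoid questions of measurability.
Its Littlestone dimension is the largest depth of a complete binary tree, with internal nodes labeled by points of $\mathcal X$ and their outgoing edges labeled $0$ and $1$, in which every root-to-leaf path agrees with some member of $\G$.
This equals the optimal mistake bound for online prediction of noiseless labels \citep{Littlestone1988}.
We assume that it is at most $d$, where $d\ge1$.

\paragraph{Model developer}
A \emph{retraining developer} starts from an arbitrary $G_1\in\G$.
At each $t\ge2$ it chooses a window length $l_t\in\{1,\dots,t-1\}$ and submits
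\[
G_t\in\arg\min_{g\in\G}\sum_{s=t-l_t}^{t-1}\Rh_s(g).
\]
Window lengths and tie-breaking may be randomized and may depend on past data and approvals.
In particular, the regulator may dictate the windows.
We call the windows \emph{admissible} if at every time either $l_t=t-1$ or $nl_t\ge\lambda^5$.
When $n\ge\lambda^5$, all windows are admissible.

\paragraph{Distributional shifts}
Let $\MMD(P,Q)$ be the supremum over $g\in\G$ of the absolute difference between the risks of $g$ under $P$ and $Q$.
We adopt the drift condition of \citet{Feng2020}, with known $V\in(0,1]$ and integer $W\ge1$.

\begin{assumption}[Bounded drift]
\label{assume:drift}
Almost surely, $\MMD(P_t,P_{\max(0,t-w):t-1})\le V$ for all $t\le T$ and $w\le W$.
\end{assumption}

\paragraph{pACP}
Abstaining costs $\delta\in(0,1/2]$.
We represent it by a model $G_0$ with $R_t(G_0)=\Rh_t(G_0)=\delta$.
A \emph{soft approval} at time $t$ is a probability vector $\theta_t$ on $\{0,\dots,t\}$.
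It abstains with probability $\theta_{t,0}$ and otherwise predicts with the correspondingly weighted average of $G_1,\dots,G_t$.
For our loss, its risk is $\sum_j\theta_{t,j}R_t(G_j)$.

Our upper bounds use only soft approvals.
The lower bound allows any \emph{black-box pACP}.
Such a policy uses the entire observed history to choose an abstention probability and a function $\phi_t:\{0,1\}^t\to[0,1]$, and predicts $\phi_t(G_1(x),\dots,G_t(x))$.
This includes majority voting, stacking, and recalibration.

\paragraph{Regret}
Let $\bar R_t$ be the risk of the deployed predictor, including the cost of abstentions.
We study
\[
\Reg=\E\left[\frac1T\sum_{t=1}^T\bar R_t-\inf_{g\in\G}\frac1T\sum_{t=1}^TR_t(g)\right].
\]
The results are expressed through
\begin{equation}
\label{eq:rates}
\sigma^2=V^2+\frac1n,\qquad
\rho=\Big(\frac{\sigma^2}{T}\Big)^{\frac1{d+2}},\qquad
\beta=V+\Big(\frac{V}{nW}\Big)^{\frac13},\qquad
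\mathcal R=\frac1T+\frac1{\sqrt{nT}}+\min\{\beta,\rho\}.
\end{equation}
Here $\sigma$ is the scale on which an empirical risk can change between consecutive batches.
Note that $(nT)^{-1/2}\le\rho\le1$.

\section{Learning from retrained models}
\label{sec:main}

\subsection{Two approval strategies}

\paragraph{Optimistic MarkovHedge}
A hard approval sequence is a nondecreasing sequence $s=(s_1,\dots,s_T)$ with $s_t\in\{0,\dots,t\}$.
Let $\pi$ be the Markov prior of \citet{Feng2020} with approval probability $1/T$.
Under this prior, $s_1$ is uniform on $\{0,1\}$.
At time $t\ge2$ the chain stays in place with probability $1-1/T$, and otherwise moves to a uniform element of $\{s_{t-1}+1,\dots,t\}$.
For a learning rate $\eta>0$, and with $\Rh_0\equiv0$, define
\begin{equation}
\label{eq:hedge}
p_t(s)\propto\pi(s)\exp\Big(-\eta\sum_{u<t}\Rh_u(G_{s_u})-\eta\Rh_{t-1}(G_{s_t})\Big),
\qquad \theta_{t,j}=\sum_{s:\,s_t=j}p_t(s).
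\end{equation}
In Feng's family this is the strategy $(\eta_1,\eta_2,\eta_3)=(1/T,\eta,\eta)$, with the latest empirical risks in place of confidence bounds and with no screening constraint.
The weights can be computed by the usual forward recursion for a Markov chain.
Using the previous loss as a forecast is due to \citet{Chiang2012} and \citet{Rakhlin2013}.

\begin{theorem}
\label{thm:hedge}
Suppose Assumption~\ref{assume:drift} holds and the developer retrains on all past data at every odd time $t\ge3$.
\begin{enumerate}
\item[(a)] If the developer retrains on the latest batch at even times, then \eqref{eq:hedge} with $\eta=\rho/\sigma^2$ satisfies
\[
\Reg\le C(d+\lambda)\rho+4/T.
\]
\item[(b)] Whichever members of $\G$ are submitted at even times, \eqref{eq:hedge} with $\eta=T^{-1/(d+2)}$ satisfies
\[
\Reg\le C(d+\lambda)T^{-1/(d+2)}.
\]
\end{enumerate}
In each case the same bound holds for $\E[T^{-1}\sum_t\bar R_t]-\delta$.
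\end{theorem}

The last statement is the error-rate constraint of \citet{Feng2020}, with a margin that vanishes as $T$ grows.
Part (b) covers the developer who always retrains on everything.
With $n=1$ and $V=1$ the data sequence is unrestricted, so the result also gives a proper agnostic online learner that makes $T$ ERM calls in total.

The proof, in Section~\ref{sec:proof_hedge} of the Supplement, starts from the following observation.
Suppose the model fitted at time $\tau$ rarely disagrees, on the data between $\tau$ and $t$, with the model fitted at time $t$.
Then the earlier model's loss on those data is at most slightly larger than the increase in the best cumulative loss.
We show that a class of small Littlestone dimension cannot contain many models that disagree pairwise on the data between their fitting times.
The time line can therefore be covered by a small number of such stretches and short gaps between them.
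The one-batch refits in part (a) serve only to fill the gaps.

\paragraph{Blind approval}
Over short horizons one can simply deploy $G_t$ at time $t$.
The next result is the classical sliding-window argument \citep{Barve1997,Mohri2012}, adapted to adaptive shifts and to the parameter $W$.
Its proof is in Section~\ref{sec:proof_blind}.

\begin{theorem}
\label{thm:blind}
Suppose Assumption~\ref{assume:drift} holds and $l_t=\min(L,t-1)$ for some $1\le L\le T$.
Then blind approval satisfies
\[
\Reg\le\frac1T+6V+\frac{4VL}{W}+C\sqrt{\frac{d}{nL}}.
\]
For $L=\min\{T,\lceil(W^2/(nV^2))^{1/3}\rceil\}$, this is at most $1/T+C\sqrt d\,\big(\beta+(nT)^{-1/2}\big)$.
\end{theorem}

\subsection{The limits of retraining}

No choice of admissible windows and black-box pACP improves substantially on the better of these two strategies.
A single class shows this.
Let $\mathcal X_d=\bigcup_{i=0}^d\mathbb N^i$, with $\mathbb N=\{1,2,\dots\}$, be the infinitely branching tree of depth $d$.
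For a leaf $u\in\mathbb N^d$, let $g_u(x)=1$ if $x$ is a nonempty prefix of $u$, and $g_u(x)=0$ otherwise.
Set $\G_d=\{g_u:u\in\mathbb N^d\}$.
This class has VC dimension one.
Its Littlestone dimension is at most $d$, because predicting $1$ only on nonempty prefixes of known positive points leads to at most $d$ mistakes.

\begin{theorem}
\label{thm:lower}
There is a $T_0=T_0(d,\delta)$ such that the following holds for all $T\ge T_0$ and all $n$, $V$, and $W$.
For every retraining developer on $\G_d$ with admissible windows and every black-box pACP, there is a fixed sequence $P_0,\dots,P_T$ satisfying Assumption~\ref{assume:drift} for which
\[
\Reg\ge c\,\delta\,\mathcal R/\lambda^6.
\]
\end{theorem}

The construction, in Section~\ref{sec:proof_lower}, lines up about $\varepsilon^{-d}$ leaves.
All leaves still waiting in line have a risk advantage of about $\varepsilon$.
This is possible because they occupy only about $d/\varepsilon$ subtrees.
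Small groups leave the front of the line in turn.
Each group loses its advantage and receives mean-zero label noise for about $\sigma^2/\varepsilon^2$ time points.
On every window, some leaf gains more from this noise than any waiting leaf gains from its advantage, so no waiting leaf is submitted.
The line lasts for $T\approx\sigma^2\varepsilon^{-(d+2)}$ time points, which gives $\varepsilon\approx\rho$.
The drift condition requires $\varepsilon\lesssim\beta$.

\begin{corollary}
\label{cor:minimax}
Let $\Reg^*$ be the infimum, over admissible window rules and black-box pACPs, of the worst-case regret.
The worst case is over classes of Littlestone dimension at most $d$, initial models, tie-breaking rules, and shifts satisfying Assumption~\ref{assume:drift}.
For $T\ge T_0(d,\delta)$ and all $n$, $V$, and $W$,
\[
c\,\delta\,\mathcal R/\lambda^6\le\Reg^*\le C\,d\,\lambda^5\,\mathcal R.
\]
\end{corollary}

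The two strategies trade places at the horizon $T^*=\sigma^2\beta^{-(d+2)}$, which for fixed $d$ is of order $V^{-d}$ when $n\ge V^{-2}$.
Ignoring logarithms, no policy has a better worst-case regret than blind approval before $T^*$.
After $T^*$ the regret tends to zero, but halving it takes $2^{d+2}$ times as long.
In this second regime $W$ plays no role, and larger batches help only until $n$ reaches $V^{-2}$.

\section{Discussion}

We have determined how close a black-box approval policy can come to the best model in the developer's class when all modifications come from retraining.
Adaptive shifts are no harder than fixed ones at this level of precision, and general ways of combining predictions do no better than soft approvals.
The slow rate is caused by what the developer submits.
For the class $\G_d$, a learner that may query artificial datasets attains average regret $\tilde O(T^{-1/2})$ for fixed $d$ \citep{Assos2023,Attias2026}.
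A change protocol that seeks such a rate must therefore specify more about training than the choice of window.

Several questions remain open.
We have not optimized the logarithmic factors or $T_0$, so the results describe rates and do not give numerical guidance for short horizons.
The lower bound does not cover windows with fewer than $\ln^5T$ observations, nor developers who reweight or perturb their data.
The strategies are tuned using $d$, $V$, and $W$.
Finally, finite Littlestone dimension is a strong requirement.
It holds for finite classes, with $d\le\log_2|\G|$, but fails for linear classifiers with real-valued inputs and no margin.

\appendix
\section*{Supplement}

\section{Proof for Theorem~\ref{thm:hedge}}
\label{sec:proof_hedge}

We use one published result beyond standard probability inequalities.
Let $\mathcal F$ be a class of $\{0,1\}$-valued functions with Littlestone dimension at most $d$, and let $Z_1,\dots,Z_N$ be adapted to a filtration $(\mathcal A_i)$.
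Then
\begin{equation}
\label{eq:ulln}
\E\sup_{f\in\mathcal F}\Big|\sum_{i=1}^N\big(f(Z_i)-\E[f(Z_i)\mid\mathcal A_{i-1}]\big)\Big|\le C\sqrt{dN}.
\end{equation}
This is sequential symmetrization \citep{Rakhlin2015} combined with the bound on sequential Rademacher complexity of \citet{Alon2021}.
We apply it to the functions $(x,y)\mapsto|g(x)-y|$ for $g\in\G$, which form a class with the same Littlestone dimension as $\G$.

The first lemma is an analogue of the packing bound of \citet{Haussler1995} in which each pair of models is compared on its own interval of time.
Bounding a packing by repeated splitting follows \citet{Mendelson2003}.

\begin{lemma}
\label{lem:packing}
Let $\rho\in(0,1]$.
Suppose integers $0\le t_1<\dots<t_K\le T$ and models $f_1,\dots,f_K\in\G$ satisfy
\begin{equation}
\label{eq:separated}
\sum_{t=t_i+1}^{t_j}P_{t,n}\big(f_i(X)\ne f_j(X)\big)>9\lambda\rho\,(t_j-t_i)\qquad\text{for all }i<j.
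\end{equation}
Then $K\le\rho^{-d}$.
\end{lemma}

\begin{proof}
We use induction on $d\ge0$ with $\rho$ fixed.
The claim is clear if $K=1$.
A class of dimension zero has only one member, so this covers $d=0$.
Now let $K\ge2$ and $k=\lfloor K/2\rfloor\ge K/3$.
Pair index $i$ with $i+k$ for $i=1,\dots,k$, and let $N(x)$ be the number of pairs whose models disagree at $x$.

Every interval $(t_i,t_{i+k}]$ contains $u=t_k+1$.
If it also contains $t$, its length is at least $|t-u|+1$.
Dividing \eqref{eq:separated} by this length and summing over the pairs gives
\[
9\lambda\rho k<\sum_{t=1}^T\frac{\E_{P_{t,n}}N(X)}{|t-u|+1}\le(1+2\lambda)\max_xN(x)\le3\lambda\max_xN(x).
\]
So some $x$ has $N(x)>3\rho k\ge\rho K$.
The pairs are disjoint, so more than $\rho K$ indices have $f_i(x)=0$ and more than $\rho K$ have $f_i(x)=1$.
One of the classes $\{g\in\G:g(x)=0\}$ and $\{g\in\G:g(x)=1\}$ has dimension at most $d-1$.
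Condition \eqref{eq:separated} passes to subsets of indices, so the induction hypothesis gives $\rho K\le\rho^{-(d-1)}$.
\end{proof}

We treat both parts of the theorem together.
In part (a), let
\[
D=\max_{2\le t\le T}\sup_{g\in\G}|\Rh_t(g)-\Rh_{t-1}(g)|.
\]
In part (b), set $D=1$, and redefine $\sigma=1$ and $\rho=T^{-1/(d+2)}$ for this section.
In both cases $\eta=\rho/\sigma^2$ and $\rho^{-d}=T\rho^2/\sigma^2$.
Write $L_t(g)=\sum_{u\le t}\Rh_u(g)$ and $L_t^*=\min_{g\in\G}L_t(g)$.

\begin{lemma}
\label{lem:sequence}
For every realization of the data, there are an integer $1\le K\le\min(T,\rho^{-d})$ and a hard approval sequence $s$ with at most $2K$ changes such that
\[
\sum_{t=1}^T\Rh_t(G_{s_t})\le L_T^*+9\lambda\rho T+12DK+3.
\]
\end{lemma}

\begin{proof}
For even $\tau$ with $0\le\tau<T$, let $f_\tau=G_{\tau+1}$, which minimizes $L_\tau$.
If $T$ is even, let $f_T$ be any minimizer of $L_T$.
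For even $\tau\le t$, say that $\tau$ \emph{covers} $t$ if
\[
\sum_{u=\tau+1}^tP_{u,n}\big(f_\tau(X)\ne f_t(X)\big)\le9\lambda\rho(t-\tau).
\]
Every even time covers itself.
If $\tau$ covers $t$, then
\begin{equation}
\label{eq:stretch}
\sum_{u=\tau+1}^t\Rh_u(f_\tau)\le L_t(f_t)-L_\tau(f_t)+9\lambda\rho(t-\tau)\le L_t^*-L_\tau^*+9\lambda\rho(t-\tau).
\end{equation}

Let $t_1$ be the largest even number not exceeding $T$.
Given $t_k$, let $\tau_k$ be the smallest even time that covers it.
If $\tau_k=0$, stop and set $K=k$.
Otherwise set $t_{k+1}=\tau_k-2$.
For $k<k'$ we have $t_{k'}<\tau_k$, so $t_{k'}$ does not cover $t_k$.
Lemma~\ref{lem:packing}, applied to these times in increasing order, gives $K\le\rho^{-d}$.
Also $K\le T/2+1\le T$.

The set $\{1,\dots,t_1\}$ is partitioned into the \emph{stretches} $(\tau_k,t_k]$, which may be empty, and the \emph{gaps} $\{\tau_k-1,\tau_k\}$ for $k<K$.
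On a stretch $(\tau,t]$ let $s$ equal $\tau+1$.
On a gap $\{\tau-1,\tau\}$ let $s$ equal $\max(\tau-2,1)$.
If $T$ is odd, let $s_T=s_{T-1}$.
The sequence is nondecreasing, satisfies $s_t\le t$, and changes at most $2K$ times.

Consider a gap with $\tau\ge4$.
In part (a), $G_{\tau-2}$ minimizes $\Rh_{\tau-3}$, so for $u\in\{\tau-1,\tau\}$,
\[
\Rh_u(G_{\tau-2})\le\Rh_{\tau-3}(G_{\tau-2})+3D\le\Rh_{\tau-3}(f_\tau)+3D\le\Rh_u(f_\tau)+6D.
\]
The loss on the gap is therefore at most $L_\tau^*-L_{\tau-2}^*+12D$.
In part (b) this bound is trivial, since $L_t^*$ is nondecreasing and $D=1$.
The gap $\{1,2\}$ and a final odd time, if present, contribute at most $3$.
Adding these bounds to \eqref{eq:stretch} and telescoping proves the lemma.
\end{proof}

The next lemma is the standard analysis of optimistic exponential weights.

\begin{lemma}
\label{lem:weights}
For every hard approval sequence $s$, the weights \eqref{eq:hedge} satisfy
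\[
\sum_{t=1}^T\sum_{j=0}^t\theta_{t,j}\Rh_t(G_j)\le\sum_{t=1}^T\Rh_t(G_{s_t})+\frac{\ln(1/\pi(s))}{\eta}+\frac{\eta D^2T}{2}+1.
\]
\end{lemma}

\begin{proof}
Write $y_t(s)=\Rh_t(G_{s_t})$ and $m_t(s)=\Rh_{t-1}(G_{s_t})$, and let $\Phi_t=\sum_s\pi(s)\exp(-\eta\sum_{u\le t}y_u(s))$.
For $t\ge2$ we have $|y_t-m_t|\le D$.
Hoeffding's lemma and Jensen's inequality give
\[
\ln\frac{\Phi_t}{\Phi_{t-1}}=\ln\E_{p_t}e^{-\eta(y_t-m_t)}-\ln\E_{p_t}e^{\eta m_t}\le-\eta\E_{p_t}y_t+\frac{\eta^2D^2}{2}.
\]
Sum over $t\ge2$, and use $\Phi_1\le1$, $\E_{p_1}y_1\le1$, and $\Phi_T\ge\pi(s)\exp(-\eta\sum_ty_t(s))$.
\end{proof}

\begin{proof}[Proof for Theorem~\ref{thm:hedge}]
We first show that
\begin{equation}
\label{eq:D}
\E D^2\le C(d+\lambda)\sigma^2.
\end{equation}
This is trivial in part (b).
In part (a), Assumption~\ref{assume:drift} gives $D\le V+2\max_t\Delta_t$, where $\Delta_t=\sup_g|\Rh_t(g)-R_t(g)|$.
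Condition on the past and apply \eqref{eq:ulln} and McDiarmid's inequality to obtain $\Pr(\Delta_t>C\sqrt{d/n}+z)\le e^{-2nz^2}$ for $z>0$.
A union bound and integration give $\E\max_t\Delta_t^2\le C(d+\lambda)/n$, which proves \eqref{eq:D}.

Let $s$ be the sequence from Lemma~\ref{lem:sequence}.
Each of its changes has prior probability at least $T^{-2}$, and $(1-1/T)^{T-1}\ge1/e$.
Hence $\pi(s)\ge T^{-4K}/(2e)$ and
\[
\frac{\ln(1/\pi(s))}{\eta}\le\frac{6\lambda\rho^{-d}}{\eta}=6\lambda\rho T.
\]
Moreover, $K\le\sqrt{T\rho^{-d}}=T\rho/\sigma$.
Lemmas~\ref{lem:sequence} and~\ref{lem:weights} therefore give
\[
\sum_{t,j}\theta_{t,j}\Rh_t(G_j)\le L_T^*+\rho T\Big(15\lambda+\frac{12D}{\sigma}+\frac{D^2}{2\sigma^2}\Big)+4.
\]
The left side has expectation $\E\sum_t\bar R_t$, because $\theta_t$ and $G_1,\dots,G_t$ are chosen before batch $t$ is drawn.
By \eqref{eq:ulln},
\[
\E L_T^*\le\E\inf_g\sum_tR_t(g)+C\sqrt{dT/n},
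\]
and $\sqrt{T/n}\le\rho T$.
Together with \eqref{eq:D}, this proves the regret bounds.
For the last statement, apply Lemma~\ref{lem:weights} to $s\equiv0$, which has prior probability at least $1/(2e)$ and total loss $\delta T$.
\end{proof}

\section{Proof for Theorem~\ref{thm:blind}}
\label{sec:proof_blind}

We first extend Assumption~\ref{assume:drift} to windows longer than $W$.

\begin{lemma}
\label{lem:window}
For $1\le l\le t-1$, we have $\MMD(P_t,P_{t-l:t-1})\le3V+2Vl/W$.
\end{lemma}

\begin{proof}
We may assume $l>W$.
Fix $g$ and write $x_u=R_u(g)$.
For $u\ge W$, define
\[
z_u=\frac{2}{W(W+1)}\sum_{w=1}^W\sum_{i=1}^wx_{u-i}.
\]
This is a convex combination of the $W$ averages in Assumption~\ref{assume:drift}, so $|x_u-z_u|\le V$.
Also
\[
|z_{u+1}-z_u|=\frac{2}{W+1}\Big|x_u-\frac1W\sum_{w=1}^Wx_{u-w}\Big|\le\frac{2V}{W}.
\]
Hence $|x_t-x_u|\le2V+2Vl/W$ whenever $\max(W,t-l)\le u\le t$.
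If $t-l<W$, the remaining terms $x_{t-l},\dots,x_{W-1}$ have an average within $V$ of $x_W$, by Assumption~\ref{assume:drift} at time $W$.
The claim follows by averaging.
\end{proof}

\begin{proof}[Proof for Theorem~\ref{thm:blind}]
For $t\ge2$, the definition of $G_t$ gives
\[
R_t(G_t)-\inf_gR_t(g)\le2\MMD(P_t,P_{t-l_t:t-1})+\frac2{l_t}\sup_g\Big|\sum_{u=t-l_t}^{t-1}\big(\Rh_u(g)-R_u(g)\big)\Big|.
\]
By Lemma~\ref{lem:window} and \eqref{eq:ulln}, the right side has expectation at most $6V+4VL/W+C\sqrt{d/(nl_t)}$.
Since $\sum_{t\ge2}l_t^{-1/2}\le T/\sqrt L+2\sqrt L\le3T/\sqrt L$, averaging over $t$ proves the first bound.
For the stated $L$, we have $VL/W\le\beta$ and $(nL)^{-1/2}\le(nT)^{-1/2}+\beta$.
\end{proof}

\section{Proofs for Theorem~\ref{thm:lower} and Corollary~\ref{cor:minimax}}
\label{sec:proof_lower}

Fix the developer and the pACP, and let $r=\min(\beta,\rho)$.
Throughout, $T$ exceeds a threshold that depends only on $d$ and $\delta$.
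It suffices to prove a lower bound for each of the three summands of $\mathcal R$.

\subsection{The stationary terms}

We use Le Cam's two-point method.
Let $P^\pm$ put mass $\delta$ on the node $(1)$, where $Y=1$ with probability $1/2\pm\gamma$, and the remaining mass on the root with $Y=0$.
A predictor with value $z$ at $(1)$ has excess risk at least $2\gamma\delta(1-z)$ under $P^+$ and at least $2\gamma\delta z$ under $P^-$.
Abstaining has excess risk at least $2\gamma\delta$ under both.
So under one of these two stationary distributions,
\[
\Reg\ge\frac{\gamma\delta}{T}\sum_{t=1}^T(1-\mathrm{TV}_t),
\]
where $\mathrm{TV}_t$ is the total variation distance between the two laws of the data before time $t$.
Taking $\gamma=1/2$ and keeping only $t=1$ gives $\Reg\ge\delta/(2T)$.
For $\gamma=1/(8\sqrt{nT})$, the Kullback--Leibler divergence is at most $16\gamma^2nT=1/4$.
Pinsker's inequality then gives $\mathrm{TV}_t\le1/2$ and $\Reg\ge\delta/(16\sqrt{nT})$.

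It remains to prove $\Reg\ge c\delta r/\lambda^6$.
Define
\[
b=\lceil\lambda^8\sigma^2/r^2\rceil.
\]
Since $r\le\beta\le2\sigma$, we have $b\le2\lambda^8\sigma^2/r^2$.
We may assume that
\begin{equation}
\label{eq:wlog}
r\ge1/T\qquad\text{and}\qquad b\le T/4.
\end{equation}
Indeed, the case $r<1/T$ is already covered.
If $b>T/4$, then $r\le3\lambda^4\sigma/\sqrt T$.
When $V^2\le1/n$, this gives $r\le5\lambda^4/\sqrt{nT}$, which is also covered.
When $V^2>1/n$, it is impossible for large $T$, because
\[
r\ge\min\{\sigma/\sqrt2,\ (\sigma^2/T)^{1/3}\}\ge(T/2)^{1/6}\sigma/\sqrt T.
\]

\subsection{Construction of the shifts}

Set
\[
\varepsilon=r/\lambda^6,\qquad J=\lceil64\lambda\rceil,\qquad q=\frac{\delta}{2J},\qquad m=\lceil J/r\rceil,\qquad M=dm.
\]
For large $T$ we have $M\le2dJ/r\le T^2$ and $2\varepsilon M\le\delta/2$.
Divide time into blocks $1,\dots,B$ of length $b$, where the last block may be shorter.

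\paragraph{Groups}
Let $\Gamma_1$ and $\Gamma_2$ consist of the leaves $(i,1,\dots,1)$ with $1\le i\le J$ and $J<i\le2J$, respectively.
Choose $A$ uniformly from $T^4$ fixed disjoint sets, each consisting of $m$ integers greater than $2J$.
The \emph{main leaves} are the elements of $A\times\{1,\dots,m\}^{d-1}$, in lexicographic order.
Let $\Gamma_3,\dots,\Gamma_{B+1}$ be the first $B-1$ consecutive runs of $J$ main leaves.
Because $r\le\rho$,
\[
J(B-1)<JT/b\le JTr^2/\sigma^2\le Jr^{-d}\le m^d.
\]
So these groups exist, and the last main leaf $u^*$ belongs to none of them.

\paragraph{Rewards}
For $3\le k\le B+1$, consider the nonempty prefixes of main leaves all of whose main-leaf descendants come after $\Gamma_k$.
A leaf counts as its own descendant.
Let $\mathcal C_k$ consist of those prefixes that have no proper ancestor with this property.
These nodes are later siblings of nodes on the path to the last leaf of $\Gamma_k$, so $|\mathcal C_k|\le M$.
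Let $\mu_k$ be the measure that gives mass $2^{1-i/M}\varepsilon\in[\varepsilon,2\varepsilon]$ to the $i$th node of $\mathcal C_k$ from the left.
Set $\mathcal C_1=\mathcal C_2=\{(i):i\in A\}$ and $\mu_1=\mu_2=0$.

Say that a model is \emph{waiting at $k$} if it predicts $1$ at a node of $\mathcal C_k$.
It can do so at only one such node.
Every node of $\mathcal C_{k+1}$ equals or descends from a node of $\mathcal C_k$, so a model waiting at $k+1$ is waiting at $k$.
The models $g_u$ with $u\in\Gamma_1\cup\dots\cup\Gamma_k$ are not waiting at $k$.

\paragraph{Distributions}
Let $\xi_{t,u}$ be independent uniform signs, independent of $A$.
For $t=(k-1)b+1+i$ with $0\le i<b$, put $\nu_t=(1-i/b)\mu_k+(i/b)\mu_{k+1}$.
The distribution $P_t$ assigns
\begin{itemize}
\item mass $q$ to each leaf $u\in\Gamma_k$, with $P_t(Y=1\mid X=u)=(1+V\xi_{t,u})/2$;
\item mass $\nu_t(v)$ to each node $v$ in the support of $\nu_t$, with $Y=1$;
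\item the remaining mass to the root, with the label probability that makes $P_t(Y=1)=\delta$.
\end{itemize}
This is possible because each of the first two items uses total mass at most $\delta/2$.
Let $P_0=P_1$.
The distribution of $X$ does not depend on the signs, and the data in block $1$ do not depend on $A$.

For $t$ in block $k$ and $g\in\G_d$,
\begin{equation}
\label{eq:risk}
R_t(g)=\delta-\sum_v\nu_t(v)g(v)-qV\sum_{u\in\Gamma_k}\xi_{t,u}g(u).
\end{equation}

\begin{lemma}
\label{lem:valid}
For every $A$ and every choice of signs, Assumption~\ref{assume:drift} holds.
\end{lemma}

\begin{proof}
The last term of \eqref{eq:risk} lies in $[-qV,qV]$, so it differs from any average of its past values by at most $V/2$.
The sum $\sum_v\nu_t(v)g(v)$ lies in $[0,2\varepsilon]$ and changes by at most $2\varepsilon/b$ per time point.
If $r\le2V$, then $2\varepsilon\le V/2$.
Otherwise $r\le\beta$ implies $r^3\le8V/(nW)$, and
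\[
\frac{2\varepsilon}{b}\le\frac{2nr^3}{\lambda^{14}}\le\frac{V}{2W}.
\]
In either case the sum differs from each of its last $W$ values by at most $V/2$.
\end{proof}

\subsection{Waiting models are not submitted}

For an interval $I$ of time points, define the score $S_I(g)=\sum g(X)(2Y-1)$, where the sum is over all observations in $I$.
Minimizing empirical risk on $I$ is equivalent to maximizing $S_I$.
Let
\[
a(I)=q\sigma n\sqrt{|I|}/6.
\]

\begin{lemma}
\label{lem:events}
Given $A$, with probability at least $1-T^{-3}$ over the signs and the data, the following hold for all blocks $k$.
\begin{enumerate}
\item[(i)] If $I$ lies in block $k$ and $n|I|\ge\lambda^5/2$, then $S_I(g_u)\ge a(I)$ for some $u\in\Gamma_k$.
\item[(ii)] If $I$ ends in block $k$ and $g$ is waiting at $k$, then $S_I(g)\le4\varepsilon n|I|+8\lambda$.
\item[(iii)] If $k\ge4$, $I$ ends at the end of block $k-3$, $u\in\Gamma_{k-1}$, and $g$ is waiting at $k$, then $S_I(g)-S_I(g_u)\le12M\lambda$.
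\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix $I$ and condition on all covariates.
For $u\in\Gamma_k$, only observations with $X=u$ contribute to $S_I(g_u)$.
The contributions from different pairs $(t,u)$ are independent and symmetric.
If batch $t$ contains $N$ observations at $u$, their contribution $U$ satisfies
\begin{align*}
\E U^2&=N+V^2N(N-1)\ge\max(N,V^2N^2),\\
\E U^4&=3N^2-2N+V^2N(N-1)(6N-8)+V^4N(N-1)(N-2)(N-3)\le3(\E U^2)^2.
\end{align*}
The fourth-moment inequality is preserved under independent symmetric sums.
By the Paley--Zygmund inequality and symmetry, $S_I(g_u)$ is therefore at least half its conditional standard deviation with probability at least $3/32$.

By a Chernoff bound, each $u\in\Gamma_k$ is observed at least $qn|I|/2$ times in $I$, except with probability at most $Je^{-q\lambda^5/16}\le T^{-6}$.
On this event, the Cauchy--Schwarz inequality shows that each conditional variance is at least
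\[
\max\Big(\frac{qn|I|}{2},\ \frac{V^2q^2n^2|I|}{4}\Big)\ge\frac{q^2\sigma^2n^2|I|}{8}\ge4a(I)^2.
\]
All $J$ scores are then below $a(I)$ with probability at most $(29/32)^J\le T^{-6}$.
A union bound over intervals shows that (i) fails with probability at most $2T^{-4}$.

(ii) Through block $k$, a model $g$ waiting at $k$ scores only at rewarded nodes.
Its scores are determined by the deepest node of $\mathcal C_k\cup\mathcal C_{k+1}$ on its path, so there are at most $2M$ cases to consider.
In each case $S_I(g)$ is a sum of $n|I|$ independent Bernoulli variables with means at most $2\varepsilon$.
Thus $\E e^{S_I(g)}\le e^{4\varepsilon n|I|}$.
By Markov's inequality and a union bound, (ii) fails with probability at most $2MT^2T^{-8}\le2T^{-4}$.

(iii) During $I$, both models score only at rewarded nodes, and each $\nu_t$ is a convex combination of measures $\mu_i$ with $i\le k-2$.
Let $\zeta=2^{1/M}$.
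We claim that for each such $i$,
\begin{equation}
\label{eq:tilt}
\sum_v\mu_i(v)\big(\zeta^{g(v)-g_u(v)}-1\big)\le0.
\end{equation}
This is trivial for $i\le2$.
For $i\ge3$ both models are waiting at $i$, and the sum is zero if they pass through the same node of $\mathcal C_i$.
Otherwise the node of $g_u$ is to the left of the node of $g$.
Their respective masses $p$ and $p'$ then satisfy $p\ge\zeta p'$, and the sum equals $(\zeta-1)(p'-p/\zeta)\le0$.

By \eqref{eq:tilt} and independence of the covariates, $\E\zeta^{S_I(g)-S_I(g_u)}\le1$.
The bound in (iii) therefore fails for a given $(I,u,g)$ with probability at most $2^{-12\lambda}\le T^{-8}$.
There are at most $2MJT^2$ cases, so (iii) fails with probability at most $2JT^{-4}$.
The three failure probabilities sum to at most $T^{-3}$ for large $T$.
\end{proof}

\begin{lemma}
\label{lem:hidden}
With probability at least $1-T^{-2}$, for every $k$ and every $t$ in block $k$, none of $G_1,\dots,G_t$ is waiting at $k$.
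\end{lemma}

\begin{proof}
The models $G_1,\dots,G_{b+1}$ are independent of $A$.
So the probability that any of them is waiting at $1$ is at most $T\cdot T^{-4}$.
Assume that none is, and that the conclusions of Lemma~\ref{lem:events} hold.
Since the waiting sets decrease, it suffices to show that a model $g$ waiting at $k\ge2$ cannot maximize the score on an admissible window ending in block $k$.
Any such window has at least $\lambda^5$ observations, because the full history has more than $nb\ge\lambda^8$.

Suppose $|I|\le b$ and $n|I|\ge\lambda^5/2$.
Using $n\sigma^2\ge1$, we obtain
\[
\frac{12\varepsilon n|I|}{a(I)}\le\frac{102}{q\lambda^2},\qquad
\frac{8\lambda}{a(I)}\le\frac{68}{q\lambda^{3/2}},\qquad\text{and, if $|I|=b$,}\qquad
\frac{12M\lambda}{a(I)}\le\frac{144dJ}{q\lambda^3}.
\]
Since $J=O(\lambda)$ and $1/q=O(\lambda/\delta)$, each ratio is at most $1/4$ for large $T$.
Note also that for $u\in\Gamma_j$, observations outside block $j$ never decrease the score of $g_u$.

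First suppose the window does not contain all of block $k-1$.
It then lies in blocks $k-1$ and $k$.
Let $I$ be the longer of its two parts, and take $u$ from (i).
On the window, $g_u$ has score at least $a(I)$.
By (ii), $g$ has score at most $8\varepsilon n|I|+8\lambda<a(I)$.

Now suppose the window contains block $k-1$.
Let $I$ be that block, and take $u\in\Gamma_{k-1}$ from (i).
The part of the window in blocks $k-2$ and later has length at most $3b$.
On this part, $g_u$ has score at least $a(I)$, and $g$ has score at most $12\varepsilon nb+8\lambda$.
On the earlier part, if there is one, (iii) applies.
So the score of $g_u$ on the window exceeds that of $g$ by at least
\[
a(I)-12\varepsilon nb-8\lambda-12M\lambda>0.
\]
In both cases $g$ is not an empirical risk minimizer.
\end{proof}

\subsection{Completing the proofs}

\begin{proof}[Proof for Theorem~\ref{thm:lower}]
Fix $t$ in block $k$.
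Condition on $A$ and on all data and choices before batch $t$, which are independent of the signs $\xi_{t,u}$.
Suppose no submitted model is waiting at $k$.
Then all submitted models predict $0$ at the root and on the support of $\nu_t$.
The deployed prediction $f(x)=\phi_t(G_1(x),\dots,G_t(x))$ thus takes a single value $z\in[0,1]$ at all these points.
Its risk is
\[
R_t(f)=\delta+\sum_xf(x)\big(P_t(x,0)-P_t(x,1)\big).
\]
For $x\in\Gamma_k$, the difference $P_t(x,0)-P_t(x,1)$ has mean zero over the signs.
The differences over all $x$ sum to $1-2\delta$.
Hence the conditional mean of $R_t(f)$ is $\delta+z(1-2\delta)\ge\delta$.
Abstaining also costs $\delta$.
By Lemma~\ref{lem:hidden}, $\E\bar R_t\ge\delta-T^{-2}$.

On the other hand, \eqref{eq:risk} gives $R_t(g_{u^*})\le\delta$ at all times and $R_t(g_{u^*})\le\delta-\varepsilon$ from block $3$ onward.
By \eqref{eq:wlog}, the regret averaged over $A$ and the signs is at least
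\[
\varepsilon(1-2b/T)-T^{-2}\ge\frac{\varepsilon}{4}=\frac{r}{4\lambda^6}.
\]
Some fixed choice of $A$ and the signs attains at least this average.
It defines a fixed sequence of distributions, which satisfies Assumption~\ref{assume:drift} by Lemma~\ref{lem:valid}.
\end{proof}

\begin{proof}[Proof for Corollary~\ref{cor:minimax}]
The lower bound is Theorem~\ref{thm:lower}.
If $n\ge\lambda^5$, all windows are admissible, and the upper bound follows by using the better of Theorem~\ref{thm:hedge}(a) and Theorem~\ref{thm:blind}.
If $n<\lambda^5$, we adjust both strategies.
For the first, retrain on all past data at every time and apply Theorem~\ref{thm:hedge}(b).
Since $\sigma^2\ge\lambda^{-5}$, we have $T^{-1/(d+2)}\le\lambda^{5/3}\rho$.
For the second, replace $L$ by $\max(L,\lceil\lambda^5\rceil)$, which adds at most $4V\lceil\lambda^5\rceil$ to the bound of Theorem~\ref{thm:blind}.
Both window rules are admissible, and the better one has regret at most $Cd\lambda^5\mathcal R$.
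\end{proof}

\end{document}
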